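# When a Fixed Number of Poisson Draws Gives User-Specified Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract** An estimate has user-specified relative error (USRE) if its relative error has the same distribution for every value of the quantity being estimated. The known USRE estimates of a Poisson mean use an unbounded number of draws. This work determines when that can be avoided. If the mean is known to lie in a set $\Lambda \subseteq (0,\infty)$, then a bounded number of draws suffices if and only if the number of points of $\Lambda$ in $(0,r]$ is at most a constant times $r$. When the mean is a positive integer, $n$ draws suffice if and only if $n \geq \pi$: four draws are enough and three are not. For positive integer means, the least fixed number of draws for which a USRE estimate has relative error above $\varepsilon$ with probability below $\delta$ is $(4+o(1))\varepsilon^{-1}\ln(\delta^{-1})$ as $\varepsilon,\delta \to 0$. When $1/\varepsilon$ is an odd integer greater than 1, the best exponential decay rate of this failure probability is found exactly.

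## 1 Introduction

Suppose that $P_1,P_2,\ldots$ are independent identically distributed (iid) $\mathsf{Pois}(\mu)$ draws, where $\mu$ belongs to a known nonempty set $\Lambda \subseteq (0,\infty)$. The goal is an estimate $\hat\mu$, which may use extra randomness, whose relative error is under the control of the user. Feng, Huber, and Ruan [5] study two kinds of control.

**Definition 1.** The *failure probability* of $\hat\mu$ is $\mathbb{P}_\mu(|\hat\mu/\mu-1|>\varepsilon)$. The estimate is an $(\varepsilon,\delta)$-*randomized approximation scheme*, or $(\varepsilon,\delta)$-*ras*, if this is below $\delta$ for all $\mu\in\Lambda$.

**Definition 2.** The estimate is a *USRE over* $\Lambda$ if $\hat\mu/\mu$ has the same distribution for all $\mu\in\Lambda$. The estimate that equals 0 with probability 1 is excluded.

Two of their examples reach this property in different ways.

*Example 1.* Place $P_i$ points uniformly in $[i-1,i]$ for each $i$. This gives a Poisson process of rate $\mu$, so the $k$th point $R$ has the $\mathsf{Gamma}(k,\mu)$ distribution (shape $k$, rate $\mu$). Any fixed positive multiple of $1/R$ is then a USRE over $(0,\infty)$. This is the Gamma Poisson Approximation Scheme (GPAS) of Huber [7]. An $(\varepsilon,\delta)$-ras takes $k \approx 2\varepsilon^{-2}\ln(\delta^{-1})$. The number of draws is about $k/\mu$ on average and has no upper bound.

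*Example 2.* In the German tank problem, $X_1,\ldots,X_n$ are iid uniform over $\{1,\ldots,\theta\}$. With $U_i$ iid uniform over $[0,1]$, it is shown in [5] that $(1+\varepsilon)\max_i(X_i-U_i)$ is a USRE with failure probability $[(1-\varepsilon)/(1+\varepsilon)]^n$. Here the number of draws is fixed, and only about $(1/2)\varepsilon^{-1}\ln(\delta^{-1})$ are needed.

Example 1 relies on a stopping time, while Example 2 relies on the parameter being an integer. This raises two questions. What must be known about a Poisson mean before the stopping time can be dropped? And how accurate can the estimate then be?

*Remark 1.* The sum $X=P_1+\cdots+P_n\sim\mathsf{Pois}(n\mu)$ is sufficient. So an estimate that uses at most $n$ draws is described by its distribution given $X=j$, for $j=0,1,\ldots$. Call this an *$n$-draw estimate*.

### 1.1 Discrete sets of means

Estimation of an integer Poisson mean goes back to Hammersley [6]. McCabe [9] gave an asymptotically optimal sequential procedure for identifying such a mean. For finite parameter sets, Choirat and Seri [3] showed that maximum likelihood has the minimax error exponent, which for two points is Chernoff's [2]. These results concern the chance of naming the wrong value, and do not give an error distribution that is free of the parameter.

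The USRE estimates for Poisson and Bernoulli data in [5, 7, 8] all use unbounded stopping times. The fastest decay for a multiple of $1/R$ was found in [5]. Inverse sampling can be cut off at a deadline, as in Chen [1], but cutting off GPAS destroys its USRE property. A classical instance of the same tension is the impossibility theorem of Dantzig [4] for fixed-length tests of a normal mean, which Stein [11] bypassed by sampling in two stages.

The constructions below first solve the problem with signed measures in place of probability distributions. Signed kernels have been used for approximate reductions between statistical models by Lou, Bresler, and Pananjady [10]. Here independent noise removes the negative parts exactly. The analytic tools are classical: Carleman's formula, Hermite's contour integral for interpolation, and Fourier inversion on the integers. The constant $\pi$ is the one in Carlson's uniqueness theorem [12, Section 5.8].

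### 1.2 Main results

Let $N(r)$ be the number of points of $\Lambda$ in $(0,r]$. Let $\underline{D}$ and $\overline{D}$ be the lower and upper limits of $N(r)/r$ as $r\to\infty$. These may be infinite.

**Theorem 1.**

1. *An $n$-draw USRE over $\Lambda$ exists for some $n$ if and only if $\sup_{r>0}N(r)/r<\infty$.*
2. *One exists if $n>\pi\overline{D}$, and none exists if $n<\pi\underline{D}$.*
3. *For $\Lambda=\{g,2g,3g,\ldots\}$ with $g>0$, one exists if and only if $ng\geq\pi$.*

The remaining results concern accuracy when $\Lambda=\{1,2,\ldots\}$. For $\varepsilon\in(0,1/3]$, set

$$h=\ln\frac{1+\varepsilon}{1-\varepsilon},\qquad t=\frac{1-\varepsilon}{2\varepsilon},\qquad c=\frac{2\varepsilon}{(1-\varepsilon^2)h},$$

$$c_1=\frac{1}{c(1-\varepsilon)}=(t+1)h,\qquad c_2=\frac{1}{c(1+\varepsilon)}=th,\qquad b=c_1e^{1-c_1}=c_2e^{1-c_2}.$$

The constants $c,c_1,c_2,b$ are those of [5], where the failure probability of biased GPAS is shown to decay like $b^k$. Define

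$$J(\varepsilon)=\frac{\ln(1/b)}{h}.$$

It will be seen that $\varepsilon/[4(1+\varepsilon)]\leq J(\varepsilon)\leq\varepsilon/[4(1-\varepsilon)]$.

**Theorem 2.** *For every $\eta\in(0,1)$ there is an $L_0$ with the following property. If $\varepsilon\in(0,1/3]$ and $nh\geq L_0$, then there is an $n$-draw USRE over $\{1,2,\ldots\}$, with finite variance, such that*

$$\mathbb{P}_\mu\left(\left|\frac{\hat\mu}{\mu}-1\right|>\varepsilon\right)<\exp\big(-(1-\eta)\,nJ(\varepsilon)\big).$$

Since $e^{-nJ(\varepsilon)}=b^{n/h}$, a fixed budget of $n$ draws is worth about $n/(2\varepsilon)$ points of GPAS, even when $\mu=1$. A lower bound then gives the following.

**Theorem 3.** *Let $\Lambda=\{1,2,\ldots\}$.*

1. *As $\varepsilon$ and $\delta$ go to 0, at any relative speed, the least $n$ for which some $n$-draw USRE is an $(\varepsilon,\delta)$-ras is*
$$(4+o(1))\,\varepsilon^{-1}\ln(\delta^{-1}).$$
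*This remains true if the estimate must also be unbiased. It also remains true if the USRE requirement is dropped.*
2. *Fix $\varepsilon\in\{1/3,1/5,1/7,\ldots\}$, and let $\delta_n$ be the infimum of the failure probabilities of $n$-draw USREs. Then $n^{-1}\ln\delta_n\to-J(\varepsilon)$.*

So for integer means, an exactly known error distribution costs nothing to first order. Poisson data then has the same $\varepsilon^{-1}$ behavior as the German tank problem, with 4 in place of $1/2$. For $\varepsilon=0.2$, the best decay rate is $J(0.2)\approx0.0506$ per draw. The constant $L_0$ given by the proof is large, and no claim is made about practical efficiency.

Section 2 proves Theorem 1, Section 3 proves Theorems 2 and 3, and Section 4 applies the results to particular sets of means.

## 2 The number of draws needed for a USRE to exist

### 2.1 Too few draws

The following is Carleman's formula [12, Section 3.7], with the nonnegative terms from the nonreal zeros dropped. Let $F\not\equiv0$ be analytic on a neighborhood of $\{z:\operatorname{Re}z\geq0,\ |z|\geq1\}$, with real zeros $x_1,x_2,\ldots$. Then as $r\to\infty$,

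$$\sum_{1<x_i<r}\left(\frac1{x_i}-\frac{x_i}{r^2}\right)\leq\frac1{\pi r}\int_{-\pi/2}^{\pi/2}\ln|F(re^{i\vartheta})|\cos\vartheta\,d\vartheta+\frac1{2\pi}\int_1^r\left(\frac1{y^2}-\frac1{r^2}\right)\ln|F(iy)F(-iy)|\,dy+O(1).\tag{1}$$

**Lemma 1.** *If an $n$-draw USRE over $\Lambda$ exists, then $\sup_r N(r)/r<\infty$ and $n\geq\pi\underline{D}$.*

*Proof.* Let $\xi$ have the common distribution of $\hat\mu/\mu$. For $x>0$ and $\mu\in\Lambda$,

$$\mathbb{P}(|\xi|>x)\geq e^{-n\mu}\,\mathbb{P}(|\hat\mu|>x\mu\mid X=0).$$

If $\inf\Lambda=0$, letting $\mu\to0$ and then $x\to\infty$ shows that $\hat\mu=0$ almost surely given $X=0$. Then $\mathbb{P}(\xi=0)\geq\sup_{\mu\in\Lambda} e^{-n\mu}=1$, which is excluded. Hence $\inf\Lambda>0$.

The function $\phi(\tau)=\mathbb{E}[|\xi|^{i\tau}\mathbb{1}(\xi\neq0)]$ is continuous and $\phi(0)>0$. Fix a real $\tau\neq0$ with $\phi(\tau)\neq0$. Set

$$a_j=\mathbb{E}[|\hat\mu|^{i\tau}\mathbb{1}(\hat\mu\neq0)\mid X=j],\qquad f(z)=e^{-nz}\sum_{j\geq0}a_j\frac{(nz)^j}{j!}.$$

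Since $|a_j|\leq1$, the function $f$ is entire and $|f(z)|\leq e^{n(|z|-\operatorname{Re}z)}$. By the USRE property,

$$F(z)=f(z)-\phi(\tau)z^{i\tau}$$

vanishes on $\Lambda$. This function is analytic off $(-\infty,0]$. It is not identically zero, since $f$ is continuous at 0 and $x^{i\tau}$ has no limit as $x\downarrow0$. So its zeros are isolated, and $N(r)$ is finite for every $r$.

Apply (1) to $f(z^2)-\phi(\tau)z^{2i\tau}$, which vanishes at $\sqrt\mu$ for each $\mu\in\Lambda$. The logarithm of its modulus is at most $2n|z|^2+O(1)$, so the right side of (1) is at most $O(r)$. Each zero in $(1,r/2]$ adds at least $1/r$ to the left side. Hence $N(r^2/4)=O(r^2)$. Together with $\inf\Lambda>0$, this gives the first claim.

Now apply (1) to $F$. The first term on the right is at most $O(1)$. Since $\ln|F(\pm iy)|\leq ny+O(1)$, the second is at most $(n/\pi)\ln r+O(1)$. The left side is at least

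$$\int_1^r(N(x)-N(1))(x^{-2}+r^{-2})\,dx\geq(\underline{D}-o(1))\ln r.$$

Therefore $\underline{D}\leq n/\pi$. □

### 2.2 Enough draws

Suppose that $\sum_{\lambda\in\Lambda}\lambda^{-2}<\infty$, and define $s_j$ by

$$S(z)=\prod_{\lambda\in\Lambda}\left(1-\frac{z^2}{\lambda^2}\right)=\sum_{j\geq0}s_j\frac{(nz)^j}{j!}.$$

The construction works whenever

$$B=\sup_j|s_j|<\infty.\tag{2}$$

Replacing $\Lambda$ by $n\Lambda$, take $n=1$ in the next two lemmas, so that $X\sim\mathsf{Pois}(\mu)$. In them $C$ denotes constants that depend only on $B$.

The plan is to imitate an exponential random variable of rate $\mu$. Its tail $e^{-u\mu}$ has the unbiased estimate $(1-u)^X$, but this is an unbounded function of $X$ once $u>2$. For large $u$, it is replaced by an estimate that only has to be unbiased on $\Lambda$.

**Lemma 2.** *Under (2), there are real continuously differentiable functions $e_j$ on $[3/2,\infty)$ such that $\mathbb{E}_\mu[e_X(u)]=e^{-u\mu}$ for all $\mu\in\Lambda$, and*

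$$|e_j(u)|\leq\frac{C}{(j+1)u},\qquad|e_j'(u)|\leq\frac{C}{(j+1)u^2}.$$

*Proof.* Let $\mathcal{C}$ be the positively oriented boundary of the sector $|\arg\zeta|<\pi/4$. On $\mathcal{C}$, the number $\zeta^2$ is imaginary, so $|S(\zeta)|\geq1$. Expand

$$\frac{S(\zeta)-S(z)}{(\zeta-z)S(\zeta)}=\sum_{j\geq0}q_j(\zeta)\frac{z^j}{j!},\qquad q_j(\zeta)=\frac{j!}{S(\zeta)}\sum_{l>j}\frac{s_l\zeta^{l-j-1}}{l!}.\tag{3}$$

Take $\zeta\in\mathcal{C}$ and let $r=|\zeta|$. If $r\leq j+1$, then

$$|q_j(\zeta)|\leq\frac{B}{j+1}\sum_{l\geq0}\left(\frac{r}{j+2}\right)^l=\frac{B}{j+1}\left(1+\frac{r}{j+2-r}\right)\leq\frac{B(1+r)}{j+1}.$$

If $r>j+1$, write $\sum_{l>j}s_l\zeta^l/l!$ as $S(\zeta)$ minus the terms with $l\leq j$. The numbers $r^l/l!$ increase over $l\leq j$, and $B\geq s_0=1$. So

$$|q_j(\zeta)|\leq\frac{j!}{r^{j+1}}\left(1+B(j+1)\frac{r^j}{j!}\right)\leq\frac{1+B(j+1)}{r}\leq\frac{B(1+r)}{j+1}.$$

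Now set

$$e_j(u)=\frac1{2\pi i}\int_{\mathcal{C}}q_j(\zeta)e^{(1-u)\zeta}\,d\zeta.$$

This is real by conjugate symmetry. On $\mathcal{C}$ the exponential has modulus $e^{-(u-1)r/\sqrt2}$. This gives both bounds, and justifies differentiating and taking expectations under the integral.

For $\mu\in\Lambda$ we have $S(\mu)=0$, so (3) gives $\mathbb{E}_\mu[q_X(\zeta)]=e^{-\mu}/(\zeta-\mu)$. The factor $e^{(1-u)\zeta}$ decays exponentially throughout the sector. Cauchy's formula therefore gives $\mathbb{E}_\mu[e_X(u)]=e^{-\mu}e^{(1-u)\mu}=e^{-u\mu}$. □

**Lemma 3.** *Under (2), there is a USRE over $\Lambda$ based on $X$.*

*Proof.* Let $H_j(u)=(1-u)^j$ for $0\leq u<3/2$, and $H_j(u)=e_j(u)$ for $u\geq3/2$. This function is right continuous and of bounded variation, with $H_j(0)=1$ and $H_j(\infty)=0$. So $\sigma_j((u,\infty))=H_j(u)$ defines a signed measure $\sigma_j$ on $(0,\infty)$ of total mass 1.

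Let $\Delta_j(u)=|\ln((j+1)u)|$. Then

$$M=\sup_j\int e^{\Delta_j(u)/2}\,|\sigma_j|(du)<\infty,$$

as can be seen by splitting the integral into three parts.

- On $(0,1]$, the density of $|\sigma_j|$ is 0 for $j=0$, and is $j(1-u)^{j-1}\leq e^2(j+1)e^{-(j+1)u}$ otherwise.
- On $(1,3/2]$, the mass of $|\sigma_j|$, including the jump at $3/2$, is at most $2^{1-j}+C/(j+1)$.
- On $(3/2,\infty)$, the density is at most $C/[(j+1)u^2]$.

For $\mu\in\Lambda$ and all $u\geq0$, we have $\mathbb{E}_\mu[H_X(u)]=e^{-u\mu}$. Thus $\mathbb{E}_\mu[\sigma_X]$ is the $\mathsf{Exp}(\mu)$ distribution.

Let $a=1/(2M)\leq1/2$ and $w(x)=(a/2)e^{-a|x|}$. Define

$$p_j(x)=\int w(x+\ln u)\,\sigma_j(du),$$

which integrates to 1. By the triangle inequality and convexity,

$$\left|\frac{w(x+\ln u)}{w(x-\ln(j+1))}-1\right|\leq e^{a\Delta_j(u)}-1\leq2a\,e^{\Delta_j(u)/2}.$$

Hence $p_j(x)\geq w(x-\ln(j+1))(1-2aM)=0$, and $p_j$ is a probability density.

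Given $X=j$, draw $\ln\hat\mu$ from $p_j$. Averaging over $X$ shows that for every $\mu\in\Lambda$, the ratio $\hat\mu/\mu$ is distributed as $e^W/A$. Here $W$ has density $w$, and $A\sim\mathsf{Exp}(1)$ is independent of $W$. □

*Proof of Theorem 1.* All the impossibility claims follow from Lemma 1. For the existence claims it is enough to check (2).

Suppose $n>\pi\overline{D}$, and choose $\beta$ with $\pi\overline{D}<\beta<n$. For $|z|=r$,

$$\ln|S(z)|\leq\sum_{\lambda\in\Lambda}\ln\left(1+\frac{r^2}{\lambda^2}\right)=\int_0^\infty\frac{N(x)}{x}\,\frac{2r^2}{x^2+r^2}\,dx\leq\beta r+O(1).$$

Cauchy's estimate on $|z|=j/\beta$ gives $|s_j|=O(\sqrt j\,(\beta/n)^j)$. This proves parts 1 and 2.

For part 3, $S(z)=\sin(\pi z/g)/(\pi z/g)$. So $|s_j|\leq(\pi/(ng))^j$, which is bounded when $ng\geq\pi$. □

## 3 Minimizing the failure probability for integer means

The estimate of Lemma 3 is exact but widely spread. To be accurate as well, start from an accurate estimate that is almost a USRE and repair it. From here on $\Lambda=\{1,2,\ldots\}$ and $\varepsilon\leq1/3$, so $h\leq\ln2$ and $t\geq1$.

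Let

$$d(x,\mu)=x\ln(x/\mu)-x+\mu=\int_x^\mu\frac{y-x}{y}\,dy.$$

The Chernoff bound says that $\mathbb{P}_\mu(X\geq nx)\leq e^{-nd(x,\mu)}$ for $x\geq\mu$, and that $\mathbb{P}_\mu(X\leq nx)\leq e^{-nd(x,\mu)}$ for $x\leq\mu$.

For real $s>0$, let $\ell(s)=1/\ln(1+1/s)$. This is increasing in $s$ and lies in $(s,s+1)$. Set

$$I(s)=d(\ell(s),s)=d(\ell(s),s+1)=\min_x\max\{d(x,s),d(x,s+1)\}.$$

By the integral formula, $d$ does not increase when the same positive number is added to both arguments. So $I$ is nonincreasing. Bounding the denominator $y$ by $s$ and $s+1$ gives

$$\frac1{8(s+1)}\leq I(s)\leq\frac1{8s}.\tag{4}$$

Since $\ell(t)=1/h$, it holds that $I(t)=(c_2-1-\ln c_2)/h=J(\varepsilon)$. So (4) gives the bounds on $J=J(\varepsilon)$ stated in Section 1.2. Also $c_2<1<c_1=c_2+h<2$.

Throughout Sections 3.1 and 3.2, fix $\eta\in(0,1)$ and write

$$L=nh,\qquad k=\lceil n/h\rceil,\qquad v_\mu=h\mu+\frac1{h\mu},\qquad\alpha=e^{-(1-\eta/2)nJ}.$$

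Then $L\leq kh^2\leq L+1$, and (4) gives

$$nJ\geq L/(8c_1)\geq L/16.\tag{5}$$

From now on $C$ denotes constants that depend only on $\eta$. It is assumed that $L$ exceeds a sufficiently large constant that depends only on $\eta$.

### 3.1 GPAS with a deadline

Let $m(j)$ be the positive integer of maximum likelihood when $X=j$, taking the smaller in a tie. Then $m(0)=1$, and $|m(j)-j/n|<1$ for $j\geq1$. The log likelihood is concave in $\mu$. So $m(j)>\mu$ implies $j\geq n\ell(\mu)$, and $m(j)<\mu$ implies $j\leq n\ell(\mu-1)$.

Run GPAS for $n$ draws. If the $k$th point has not appeared, simulate the rest of the process at rate $m(X)$. Given $X=j$, the position of the $k$th point is then

$$R=\begin{cases}nV,\quad V\sim\mathsf{Beta}(k,j-k+1),&\text{if }j\geq k,\\ n+V/m(j),\quad V\sim\mathsf{Gamma}(k-j,1),&\text{if }j<k.\end{cases}$$

Define $R^*$ from the same $V$, with the true $\mu$ in place of $m(j)$. Then $R^*$ is the $k$th point of a Poisson process of rate $\mu$, so $G=\mu R^*\sim\mathsf{Gamma}(k,1)$. Moreover, $R=R^*$ outside the event

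$$\mathcal{E}=\{X<n/h,\ m(X)\neq\mu\}.$$

**Lemma 4.** *For all positive integers $\mu$, $\ \mathbb{P}_\mu(\mathcal{E})\leq2\min\{e^{-nJ},\,e^{-Lv_\mu/80}\}$.*

*Proof.* If $\mathcal{E}$ occurs with $m(X)>\mu$, then $n\ell(\mu)\leq X<n\ell(t)$. This needs $\mu<t$, and then has probability at most $e^{-nI(\mu)}\leq e^{-nJ}$.

Next consider $\mathcal{E}$ with $m(X)<\mu$, which needs $\mu\geq2$. If $\mu\leq t+1$, it has probability at most $e^{-nI(\mu-1)}\leq e^{-nJ}$. If $\mu>t+1$, it has probability at most $e^{-nd(1/h,\mu)}\leq e^{-nd(1/h,t+1)}=e^{-nJ}$. This proves the first bound.

For the second bound, suppose first that $h\mu\leq2$. Then $v_\mu\leq5/(h\mu)$, and by (4),

$$\mathbb{P}_\mu(m(X)\neq\mu)\leq2e^{-nI(\mu)}\leq2e^{-L/(16h\mu)}\leq2e^{-Lv_\mu/80}.$$

If $h\mu>2$, then $d(1/h,\mu)\geq(\mu-1/h)^2/(2\mu)\geq\mu/8$ and $n\mu\geq Lh\mu\geq Lv_\mu/2$. So $\mathbb{P}_\mu(X<n/h)\leq e^{-Lv_\mu/16}$. □

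Work on the log scale, with $Y=\ln(k/R)$ and $Y^*=\ln(k/R^*)$. Let $A_j$ be the distribution of $Y$ given $X=j$. It does not depend on $\mu$.

**Lemma 5.** *For every $j$, $A_j$ gives mass at least $1/2$ to the points within $5h$ of $\ln m(j)$.*

*Proof.* Condition on $X=j$, and let $Z=m(j)R/k$, so that $Y-\ln m(j)=-\ln Z$.

If $j<k$, then $Z$ has mean $1+(nm(j)-j)/k$ and variance at most $1/k$. If $j\geq k$, then $Z$ has mean $nm(j)/(j+1)$ and variance at most $(\mathbb{E}Z)^2/k$, and the integer $|nm(j)-j|$ is at most $n-1$. In both cases $|\mathbb{E}Z-1|\leq n/k\leq h$, and the variance is at most $3h^2/L$.

For $L\geq600$, Chebyshev's inequality gives $|Z-1|\leq1.1h<0.77$ with probability at least $1/2$. On that event $|\ln Z|\leq1.1h/0.23\leq5h$. □

Let $r_\mu$ be the distribution of $Y^*$ minus the distribution of $Y$, both under $\mathbb{P}_\mu$. This signed measure has total mass 0, and it is the defect to be repaired. Its size will be measured with

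$$\omega(x)=(1+|x|/h)^2e^{3|x|},\qquad\|r\|_a=\int\omega(x-\ln a)\,|r|(dx).$$

The weight satisfies $\omega(x+y)\leq\omega(x)\omega(y)$ and $1\leq\omega(x)\leq e^{5|x|/h}$.

For positive integers $m$ and $\mu$ at distance $\Delta$, it holds that $e^{|\ln(m/\mu)|}\leq1+\Delta$ and $|\ln(m/\mu)|\leq\Delta(1+\Delta)/\mu$. Hence $\omega(\ln(m/\mu))\leq(1+1/(h\mu))^2(1+\Delta)^7$. In particular,

$$\omega\big(\ln(m(j)/\mu)\big)\leq2^7e^{2v_\mu}(1+|j/n-\mu|)^7.\tag{6}$$

**Lemma 6.** *For all positive integers $\mu$, $\ \|r_\mu\|_\mu\leq C\alpha e^{-3v_\mu}$.*

*Proof.* The ratio $R/R^*$ lies between 1 and $\mu/m(X)$, so $|Y-Y^*|\leq|\ln(m(X)/\mu)|$. Also $Y^*-\ln\mu=\ln(k/G)$, and $Y=Y^*$ off $\mathcal{E}$. Therefore

$$\|r_\mu\|_\mu\leq2\,\mathbb{E}_\mu\big[\omega(\ln(G/k))\;\omega(\ln(m(X)/\mu))\;\mathbb{1}(\mathcal{E})\big].$$

Let $p=4/\eta$, and apply Hölder's inequality with exponents $2p$, $2p$, and $p/(p-1)$.

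For the first factor, use the standard bounds $|(\ln\Gamma)'(x)-\ln x|\leq1/x$ and $(\ln\Gamma)''(x)\leq2/x$ for $x\geq1$. For $|s|\leq k/2$, they give

$$\ln\mathbb{E}[(G/k)^s]=\ln\Gamma(k+s)-\ln\Gamma(k)-s\ln k\leq(|s|+2s^2)/k.$$

Taking $s=\pm10p/h$ and using $k\geq L/h^2$ shows that $\mathbb{E}[\omega(\ln(G/k))^{2p}]\leq C$.

For the second factor, the Poisson moment generating function gives $\mathbb{E}_\mu[e^{|X/n-\mu|}]\leq2e^{\mu/n}\leq2e^{v_\mu}$. So $\mathbb{E}_\mu[(1+|X/n-\mu|)^{14p}]\leq Ce^{v_\mu}$. By (6), the second factor has $2p$-norm at most $Ce^{3v_\mu}$.

For the third factor, Lemma 4 gives

$$\mathbb{P}_\mu(\mathcal{E})^{1-1/p}\leq2e^{-(1-2/p)nJ}e^{-Lv_\mu/(80p)}\leq2\alpha e^{-6v_\mu}$$

once $L\geq480p$. Multiplying the three bounds finishes the proof. □

### 3.2 Making the error distribution exact

The defect $r_\mu$ depends on the unknown $\mu$. It can still be added back on average, because the indicator of each value of $\mu$ has an unbiased estimate.

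**Lemma 7.** *For $n\geq81$ there are real functions $\psi_1,\psi_2,\ldots$ such that $\mathbb{E}_\mu[\psi_m(X)]=\mathbb{1}(\mu=m)$ for all positive integers $m$ and $\mu$, and*

$$|\psi_m(j)|\leq Ce^{81m/n}(1+|j/n-m|)^{-9}.$$

*Proof.* Fix an even, infinitely differentiable real function $\chi$, supported in $[-2\pi,2\pi]$, with $\sum_{l\in\mathbb{Z}}\chi(y+2\pi l)=1$. Let $\kappa=81/n$ and

$$\psi_m(j)=\frac1{2\pi}\int\chi(y)\,e^{(\kappa-iy)m}\left(1+\frac{iy-\kappa}{n}\right)^j dy.$$

This is real because $\chi$ is even. Since $\mathbb{E}_\mu[(1+z/n)^X]=e^{\mu z}$,

$$\mathbb{E}_\mu[\psi_m(X)]=\frac{e^{\kappa(m-\mu)}}{2\pi}\int\chi(y)e^{iy(\mu-m)}\,dy=\frac{e^{\kappa(m-\mu)}}{2\pi}\int_{-\pi}^{\pi}e^{iy(\mu-m)}\,dy=\mathbb{1}(\mu=m).$$

For complex $y$ with $|y|\leq8$, the number $z=iy-\kappa$ has $|z|\leq9$. So $|n\ln(1+z/n)-z|\leq|z|^2/n\leq\kappa$. Thus $\Phi(y)=n\ln(1+z/n)-iy$ has nonpositive real part on this disk. With $x=j/n$,

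$$\psi_m(j)=\frac{e^{\kappa m}}{2\pi}\int\chi(y)\,e^{x\Phi(y)}\,e^{iy(x-m)}\,dy.$$

The function $e^{x\Phi}$ is analytic and bounded by 1 on the disk. By Cauchy's estimates, its first nine derivatives on $[-2\pi,2\pi]$ are bounded by an absolute constant. The claim follows directly when $|x-m|\leq1$, and from nine integrations by parts otherwise. □

Define the correction

$$T_j=\sum_{m\geq1}\psi_m(j)\,r_m.$$

**Lemma 8.** *Each $T_j$ has total mass 0, and $\|T_j\|_{m(j)}\leq C_0\alpha$ for a constant $C_0 \geq 1$ that depends only on $\eta$. For every positive integer $\mu$, the measure $\mathbb{E}_\mu[A_X+T_X]$ is the distribution of $\ln\mu+\ln(k/G)$.*

*Proof.* For $L\geq81$ we have $n\geq81$ and $81m/n=81hm/L\leq v_m$. Also $\|r_m\|_{m(j)}\leq\omega(\ln(m(j)/m))\|r_m\|_m$. So (6) and Lemmas 6 and 7 give

$$\sum_{m\geq1}|\psi_m(j)|\,\|r_m\|_{m(j)}\leq C\alpha\sum_{m\geq1}(1+|j/n-m|)^{-2}\leq C_0\alpha.$$

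The series for $T_j$ therefore converges absolutely in total variation, with a bound that does not depend on $j$. Its terms have mass 0, so $T_j$ does too. By Fubini's theorem, $\mathbb{E}_\mu[T_X]=r_\mu$. Adding this to $\mathbb{E}_\mu[A_X]$, the distribution of $Y$, gives the distribution of $Y^*$. □

The measures $A_j+T_j$ have the right average, but they may have negative parts. A little noise removes these.

*Proof of Theorem 2.* Let $f_0$ be the uniform density on $[-h/L,h/L]$, and let $f_1$ be the probability density proportional to $1/\omega$. Since $2h/5\leq\int(1/\omega)\leq2h$,

$$\frac1{2h\,\omega}\leq f_1\leq\frac5{2h\,\omega}.\tag{7}$$

It follows that $f_0\leq e^5Lf_1$. Set

$$\gamma=2e^{30}C_0L\alpha,\qquad f=(1-\gamma)f_0+\gamma f_1.$$

By (5), $\gamma<1$ for large $L$. So $f$ is a density, and $f\leq e^5Lf_1$.

Write $y_j=\ln m(j)$. Since $\omega$ is submultiplicative,

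$$\frac{f_1(x-y_j)}{\omega(y-y_j)}\leq f_1(x-y)\leq f_1(x-y_j)\,\omega(y-y_j).$$

With $*$ denoting convolution, Lemmas 5 and 8 now give

$$(A_j*f_1)(x)\geq\tfrac12e^{-25}f_1(x-y_j),\qquad|(T_j*f)(x)|\leq e^5LC_0\alpha\,f_1(x-y_j).$$

By the choice of $\gamma$, the bracket in

$$(A_j+T_j)*f=(1-\gamma)\,A_j*f_0+\big[\gamma\,A_j*f_1+T_j*f\big]\tag{8}$$

is nonnegative. So (8) is a probability density, and it does not depend on $\mu$.

Given $X=j$, draw $\ln(c\hat\mu)$ from (8). By Lemma 8, for every positive integer $\mu$,

$$\frac{\hat\mu}{\mu}\ \text{ is distributed as }\ \frac{k\,e^W}{c\,G},\tag{9}$$

where $W$ has density $f$ and is independent of $G\sim\mathsf{Gamma}(k,1)$. Hence $\hat\mu$ is a USRE. Its variance is finite, because $k>2$ and $f_1(x)=O(e^{-3|x|})$.

By (9), failure means that $G>kc_1e^W$ or $G<kc_2e^W$. Let $s=h/L$. Then $|W|\leq s$ except with probability at most $\gamma$, and $khs\leq2$. Both $c_1-1$ and $1-c_2$ lie in $(0,h)$. Markov's inequality applied to $e^{(1-1/c_1)G}$ and to $e^{(1-1/c_2)G}$ gives

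$$\mathbb{P}(G\geq kc_1e^{-s})\leq c_1^k\,e^{-k(c_1-1)e^{-s}}\leq b^ke^{khs}\leq e^2b^k,$$

$$\mathbb{P}(G\leq kc_2e^{s})\leq c_2^k\,e^{k(1-c_2)e^{s}}\leq b^ke^{2khs}\leq e^4b^k.$$

Since $b^k\leq e^{-nJ}$, the failure probability is at most $\gamma+(e^2+e^4)e^{-nJ}\leq CL\alpha$. By (5), this is less than $e^{-(1-\eta)nJ}$ for large $L$. □

*Remark 2.* The estimate can usually stop as early as GPAS does. Decide in advance which of the two parts of (8) to use. With probability $1-\gamma$, the procedure is just GPAS with a deadline, followed by a small uniform perturbation on the log scale. With probability $\gamma$, it takes all $n$ draws. So it never uses more than $n$ draws, and on average it uses at most $k/\mu+1+\gamma n$.

### 3.3 The lower bound

The next lemma is the usual two-point change of measure argument, together with the observation that a USRE has no nonzero atoms.

**Lemma 9.** *Let $m$ be a positive integer with $m<t$. For every $n$-draw estimate, the failure probability at one of $\mu=m$ and $\mu=m+1$ is at least*

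$$\tfrac14\exp\big(-nI(m)-\sqrt{2n/m}\big).$$

*For a USRE over $\{1,2,\ldots\}$, this also holds when $m=t$.*

*Proof.* Suppose a USRE has $\mathbb{P}_\mu(\hat\mu/\mu=a)=q$ for some $a\neq0$. For each fixed integer $i\geq0$, the total variation distance between $\mathsf{Pois}(n\mu)$ and $\mathsf{Pois}(n(\mu+i))$ goes to 0 as $\mu\to\infty$. So $\mathbb{P}_\mu(\hat\mu=a(\mu+i))\to q$. These events are disjoint for different $i$, which forces $q=0$.

Let $\mathcal{F}=\{\hat\mu\geq(m+1)(1-\varepsilon)\}$. The complement of $\mathcal{F}$ is a failure at $m+1$. If $m<t$, then $m(1+\varepsilon)<(m+1)(1-\varepsilon)$, so $\mathcal{F}$ is a failure at $m$. If $m=t$, these two numbers are equal, and for a USRE the same conclusion holds up to a null set. So the two failure probabilities sum to at least

$$\sum_j\min\{\mathbb{P}_m(X=j),\ \mathbb{P}_{m+1}(X=j)\}.$$

Let $\ell=\ell(m)$, and let $Q$ be the $\mathsf{Pois}(n\ell)$ distribution. For $\mu\in\{m,m+1\}$,

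$$\frac{\mathbb{P}_\mu(X=j)}{Q(j)}=\exp\big(-nI(m)+(j-n\ell)\ln(\mu/\ell)\big),\qquad|\ln(\mu/\ell)|\leq\frac1\ell.$$

By Chebyshev's inequality, the values of $j$ with $|j-n\ell|\leq\sqrt{2n\ell}$ have $Q$-probability at least $1/2$. The sum is therefore at least $\frac12\exp(-nI(m)-\sqrt{2n/\ell})$, and $\ell>m$. □

*Proof of Theorem 3.* In part 2, $t$ is a positive integer and $I(t)=J$. The claim follows from Lemma 9 with $m=t$ and from Theorem 2 with $\eta$ arbitrarily small.

For the lower bound in part 1, take $m=\lceil t\rceil-1=(1+o(1))/(2\varepsilon)$. By Lemma 9 and (4), every $n$-draw $(\varepsilon,\delta)$-ras has

$$\ln\frac1{4\delta}\leq\frac n{8m}+\sqrt{\frac{2n}m}.$$

Hence $n/m\geq(8-o(1))\ln(\delta^{-1})$, which is the required bound.

For the upper bound, fix $\eta$ and take $n=\lceil\ln(\delta^{-1})/[(1-\eta)J]\rceil$. Since $J=(1+o(1))\varepsilon/4$, we have $nh\to\infty$, so Theorem 2 applies and gives a USRE that is an $(\varepsilon,\delta)$-ras. Now let $\eta$ be arbitrarily small.

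It remains to remove the bias. By (9), $\mathbb{E}_\mu[\hat\mu/\mu]$ is the known constant $k\,\mathbb{E}[e^W]/(c(k-1))$. Both $c$ and $k/(k-1)$ are $1+O(\varepsilon^2)$. By (7) and $\cosh x-1\leq x^2e^{|x|}/2$,

$$\int(\cosh x-1)f_1(x)\,dx\leq5h/4.$$

Since $W$ is symmetric and $\gamma<\delta$, it follows that $\mathbb{E}[e^W]=1+O(h^2+\gamma h)=1+o(\varepsilon)$. So build the estimate for tolerance $(1-\eta)\varepsilon$ and divide it by this known constant, which is $1+o(\varepsilon)$. For small $\varepsilon$ and $\delta$, the result is an unbiased USRE and an $(\varepsilon,\delta)$-ras. It uses only a factor $(1+o(1))/(1-\eta)$ more draws. □

When $1/\varepsilon$ is not an odd integer, the same arguments place the best decay rate of a USRE between $I(t)$ and $I(\lfloor t\rfloor)$. By (4), these differ by a factor of $1+O(\varepsilon)$. The exact rate for such $\varepsilon$ is not determined here.

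## 4 Applications

### 4.1 Means on a grid

Suppose the mean is known to be a positive number with at most $d$ decimal places. By Theorem 1, the least number of draws that admits a USRE is $\lceil10^d\pi\rceil$. For $d=0,1,2,3$, this is $4$, $32$, $315$, and $3142$. If instead the mean is known to be a perfect square, or known to be a prime, then $\overline{D}=0$ and one draw is enough. If it is only known to lie in an interval of positive length, however short, no fixed number of draws is enough.

Integer means arise when counting identical sources, each of which contributes a $\mathsf{Pois}(1)$ count to every draw. For $\mu$ sources, GPAS uses about $2\varepsilon^{-2}\ln(\delta^{-1})/\mu$ draws on average. The estimate of Section 3 never uses more than $(4+o(1))\varepsilon^{-1}\ln(\delta^{-1})$. For fixed $\mu$, this is asymptotically fewer by a factor of $1/(2\varepsilon\mu)$, and (9) still gives exact confidence intervals at every level.

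### 4.2 TPA integration

The Tootsie Pop Algorithm (TPA), used for integration in [5, 7], outputs Poisson draws with mean $\ln(\nu(A)/\nu(B))$ for a measure $\nu$ and sets $B\subset A$. Suppose the ratio $\nu(A)/\nu(B)$ is known to be an integer that is at least 2. Then $\Lambda=\{\ln2,\ln3,\ldots\}$ is discrete, but $N(r)=\lfloor e^r\rfloor-1$ grows faster than linearly. By Theorem 1, no bounded number of these Poisson draws gives a USRE of their mean. Even with this extra knowledge, an unbounded stopping time such as that of GPAS is necessary.

## References

1. Chen, X.: A theory of truncated inverse sampling (2008). arXiv:0810.5551
2. Chernoff, H.: A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Annals of Mathematical Statistics **23**, 493–507 (1952)
3. Choirat, C., Seri, R.: Estimation in discrete parameter models. Statistical Science **27**(2), 278–293 (2012)
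4. Dantzig, G.B.: On the non-existence of tests of "Student's" hypothesis having power functions independent of σ. Annals of Mathematical Statistics **11**, 186–192 (1940)
5. Feng, J., Huber, M., Ruan, Y.: Monte Carlo with user-specified relative error. In: Monte Carlo and Quasi-Monte Carlo Methods (MCQMC 2016). Springer (2018)
6. Hammersley, J.M.: On estimating restricted parameters. Journal of the Royal Statistical Society, Series B **12**, 192–240 (1950)
7. Huber, M.: An estimator for Poisson means whose relative error distribution is known (2016). arXiv:1605.09445
8. Huber, M.: A Bernoulli mean estimate with known relative error distribution. Random Structures Algorithms (2017). arXiv:1309.5413
9. McCabe, G.P.: Sequential estimation of a Poisson integer mean. Annals of Mathematical Statistics **43**(3), 803–813 (1972)
10. Lou, M., Bresler, G., Pananjady, A.: Computationally efficient reductions between some statistical models (2024). arXiv:2402.07717
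11. Stein, C.: A two-sample test for a linear hypothesis whose power is independent of the variance. Annals of Mathematical Statistics **16**, 243–258 (1945)
12. Titchmarsh, E.C.: The Theory of Functions, 2nd edn. Oxford University Press (1939)
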